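# Sparse Multinomial Regression with Many or Rare Classes: Minimax estimation and inference for one coefficient, with few observations per class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference in sparse regression requires a sample size of order $(s\log p)^2$. In a multinomial model, a contrast is informed mainly by the classes it compares, so one would expect each of these classes to need that many observations. We show that the requirement falls only on the whole sample. Let $n$ be the sample size, $m$ the size of the smallest class, and $d=s\log p$. For an unknown sub-Gaussian design in which the predictor of interest is not nearly a function of the others, the minimax rate for one coefficient is $m^{-1/2}+\sqrt{d/n}\,\min\{1,\sqrt{d/m}\}$, uniformly in the number of classes $K$ and in their frequencies. With classes of equal size, confidence intervals of parametric length therefore exist exactly when $n\gtrsim(s\log p)^2$ or $K\gtrsim s\log p$. This holds even if the coefficient vectors cannot be estimated consistently. The upper bound is attained by conditional logistic regression on synthetic matched pairs, and it needs no sparsity of the inverse information. The lower bound proves a conjecture of Tian, Rusinek, Masurkar and Feng. Our estimator does not run in polynomial time, and a low-degree lower bound gives evidence that this cannot be avoided.

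## 1 Introduction

Categorical outcomes in medicine and genomics often have many levels, or a few levels that are rare. When the predictors are high-dimensional, a large study can then contain very few observations from the class of interest. The question is whether valid $p$-values for individual risk factors are still available for that class.

Tian, Rusinek, Masurkar and Feng [1] extended the debiased Lasso to multinomial regression with $s$-sparse contrasts. They proved asymptotic normality under a condition that includes $n\gg K^{18}s^2\log^2(Kp)\log^2(np)$, assuming a sparse inverse information matrix and bounded linear predictors. They conjectured that, for fixed $K$, adaptive inference requires a sample size of order $(s\log p)^2$, and they left the correct dependence on $K$ open. They also observed that the effective sample size for one contrast is $n/K$. This suggests the threshold $n/K\asymp(s\log p)^2$.

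We study an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$ from
$$
\mathbb P(Y=k\mid X=x)=p_k(x)=w_kg_k(x),\qquad g_k(x)=\frac{e^{\theta_k\cdot x}}{\sum_{l=1}^Kw_le^{\theta_l\cdot x}}. \tag{1}
$$
Here $\theta_k=(a_k,\beta_k)\in\mathbb R^{1+p}$, $\theta_k\cdot x=a_k+\beta_k^\top x$, and $\theta_K=0$. The probability vector $w$ is known and gives the class frequencies up to constant factors. The model of [1] is the case $w_k=1/K$, $a_k=0$.

Write $X=(T,Z)$, where $T$ is the predictor of interest, and let $b_k$ be the coefficient of $T$ in $\theta_k$. The target is $b_1$. Put
$$
m=n\min_kw_k,\qquad d=s\log p,\qquad \varepsilon=\min\{1,\sqrt{d/m}\},\qquad r=\varepsilon\sqrt{d/n}.
$$
We prove that $b_1$ can be estimated at the rate $m^{-1/2}+r$. When class 1 is a smallest class, this rate, capped at a constant, is minimax. Inference at the parametric rate $m^{-1/2}$ is thus possible if and only if
$$
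n\gtrsim d\,\min\{d,m\}. \tag{2}
$$
This has three consequences.

1. The conjectured threshold $(s\log p)^2$ is necessary for fixed $K$, and it is sufficient for every $K$. No power of $K$ is needed.
2. With $K\gtrsim s\log p$ classes of equal size, (2) holds for every $m$. The model may then have far more nonzero parameters than observations.
3. Asymptotically exact $p$-values exist for a class whose size grows arbitrarily slowly. In particular, they exist when $m\ll s\log p$, where $\beta_1$ has no uniformly consistent estimator.

### 1.1 Related works

Debiasing originates in [2–4]. The $(s\log p)^2$ barrier was established by Cai and Guo [5] for linear models and by Cai, Guo and Ma [6] for binary responses. Our lower bound uses their device of hiding one sparse direction in both the design and the coefficients. For Gaussian linear models, knowledge of the covariance lifts the barrier [7]. Here the design law is unknown and nonparametric. Other work on high-dimensional multinomial models treats classification risk [8], or tests for null predictors with fixed $K$ and $p\asymp n$ [9].

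For rare binary events in fixed dimension, Wang [10] showed that the rate is $m^{-1/2}$ and that a number of controls of order $m$ preserves it. By (2), the number needed in high dimensions is of order $m+d\min\{d,m\}$. Zhang, Chakrabortty and Bradic [11] obtained the rate $\sqrt{d/m}$ for a sparse logistic model with an offset. Their inference for a mean requires the product of two sparsity levels, times $\log^2p$, to be small relative to the size of the rare group.

Our estimator combines several known ideas. Its estimating function is the matched-pair conditional score [12]. Doubly robust odds-ratio methods [13, 14] and model-X methods [15] use a model for $T$ given $Z$, which we do not have. We instead enforce balance within the sample, in the spirit of fixed-design knockoffs [16] and balancing weights [4, 17]. The pilot is a minimum-complexity estimator [18]. The main approximation lemma joins Maurey's sampling argument [19] with the antithetic differences of multilevel Monte Carlo [20].

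Our computational bound uses the sample-wise low-degree method [21] with a moment-matched hidden direction [22]. Xie and Huang [23] give computational barriers for general linear functionals in sparse linear regression.

### 1.2 A real example: Rare dementia subtypes

The cohort analyzed in [1] has 12,797 participants and 466 predictors, but only 42 cases of frontotemporal lobar degeneration. If $s=10$, then $d\approx61$ and $d^2\approx3{,}800$. The subtype is smaller than $d$, while the cohort is larger than $d^2$. This comparison ignores constants and only illustrates the regime of interest.

### 1.3 Organization of this paper

Section 2 presents the estimator, the minimax bounds and the limit distribution, followed by two impossibility results. Section 3 discusses what remains open. All proofs are in the appendix.

### 1.4 Notations

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n,p,s,K$ or $w$. We assume $1\le s\le p$, $p\ge3$ and $m\ge1$, so that $K\le n/m$. We also assume $n\le p^4$. Nothing is lost by this: for $n>p^4$ the upper-bound proofs hold with $d=s\log(np)$, and $r=o(m^{-1/2})$ under either definition.

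A *coded family* is a countable indexed family with lengths $\ell(\cdot)\ge1$ satisfying $\sum e^{-\ell}\le1$. For $v\in\mathbb R^K$, let
$$
|v|_q=\Big(\sum_k\omega_k|v_k|^q\Big)^{1/q},\qquad \omega_k=w_k+\mathbf 1\{k=1\}+\mathbf 1\{k=K\}.
$$
We write $y_{ik}=\mathbf 1\{y_i=k\}$ and set $0/0=0$.

## 2 Methods and theories

### 2.1 Estimation

Fix constants $M\ge3$, $R\ge1$ and $0<\kappa\le1/8$.

**Assumption 1.** $\mathbb Ee^{u^\top X}\le Me^{M\|u\|_2^2}$ for all $u$, and $\lambda_{\min}(\mathrm{Cov}\,X)\ge\kappa$.

**Assumption 2.** $\|\beta_k\|_0\le s$ and $\|\theta_k\|_2\le R$ for all $k$.

**Assumption 3.** $\mathbb E\,\mathrm{Var}(T\mid Z)\ge\kappa$.

Let $\mathcal P(s)$ be the set of laws of the form (1) that satisfy these assumptions. The first two correspond to Assumptions 1 and 2 of [1]. The third follows from the first for Gaussian designs, and it also holds in well-conditioned discriminant models. For binary $T$ it asks only for overlap on average.

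**Matched pairs.** Let $T'$ be a copy of $T$ that is conditionally independent of it given $Z$. Define
$$
D=D(t,t')=(t-t')\mathbf 1\{|t|\vee|t'|\le\tau\},\qquad \psi(u,D)=\frac{D}{1+e^{uD}}.
$$
Since $\mathbb E(T-T')^2\ge2\kappa$, we can fix $\tau=\tau(M,\kappa)$ so that $\mathbb ED(T,T')^2\ge\kappa$.

For $x=(t,z)$ and $x'=(t',z)$, model (1) gives $g_k(x)g_l(x')=g_k(x')g_l(x)e^{(b_k-b_l)(t-t')}$. Therefore
$$
g_k(x)\,g_l(x')\,\psi(b_k-b_l,D)\quad\text{changes sign when $x$ and $x'$ are exchanged.} \tag{3}
$$
If every subject had a match with the same $z$, then (3) would give unbiased estimating equations involving only $b=(b_1,\dots,b_K)$. Such matches are unavailable, so we construct artificial ones. They need to imitate true matches only on average against $g_k$. Although $g_k$ is unknown, subjects from all classes can be used to enforce this for every candidate at once. The construction has three ingredients.

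**The pilot.** Split the sample into five blocks of size $N=\lfloor n/5\rfloor$. Let $\mathcal G$ be the set of $\vartheta\in\mathbb R^{1+p}$ with $\|\vartheta\|_2\le R$ whose entries are multiples of $1/\{n^2(p+1)\}$. It is a coded family with
$$
\ell(\vartheta)=(1+\|\vartheta\|_0)\log\{4Rn^2(p+1)^2\}.
$$
For $k<K$, let $\Lambda_k(\vartheta)$ be the binary logistic likelihood, with log-odds $\log(w_k/w_K)+\vartheta\cdot x$, of the subjects in block 1 whose label is $k$ or $K$. Let $\hat\theta_k$ maximize $\log\Lambda_k-2\ell$ over $\mathcal G$, and let $\hat\theta_K=0$. Define $\hat g_k$ by substituting $\hat\theta$ in (1). The pilot need not be consistent.

**Functions of the predictors.** Given $\vartheta_0,\dots,\vartheta_L$ and $I\subseteq\{1,\dots,L\}$, put
$$
Q_I(x)=\frac{e^{\vartheta_0\cdot x}}{|I|^{-1}\sum_{i\in I}e^{\vartheta_i\cdot x}}.
$$
Let $\Gamma_1[\vartheta_0,\vartheta_1]=Q_{\{1\}}$, and for $L=2,4,8,\dots$ let
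$$
\Gamma_L[\vartheta_0,\dots,\vartheta_L]=Q_{1:L}-\tfrac12Q_{1:L/2}-\tfrac12Q_{(L/2+1):L}.
$$
The coded family $\mathcal F$ consists of the following functions, each multiplied by $\mathbf 1\{|t|\le\tau\}$:

- $\hat g_k$ for $k\le K$, with length $\log(4K)$;
- $\Gamma_L[\vartheta_0,\dots,\vartheta_L]-\Gamma_L[\hat\theta_{l_0},\dots,\hat\theta_{l_L}]$ for $\vartheta_i\in\mathcal G$ and $l_i\le K$, with length $\sum_{i=0}^L\{\ell(\vartheta_i)+\log(2K)\}$.

**Functions of the labels.** Let $\mathcal C=\{c\in[-R-1,R+1]^K:c_K=0\}$ and $\mathcal C_m=\mathcal C\cap m^{-1}\mathbb Z^K$. Let $\psi^{k,c}$ be the vector of functions with entries $\psi^{k,c}_l(D)=\psi(c_k-c_l,D)$, for $|D|\le2\tau$. Given an initial value $\tilde c\in\mathcal C$, the coded family $\mathcal Z$ consists of:

- $\psi^{k,\tilde c}$ for $k\le K$, with length $\log(4K)$;
- $\psi^{k,c}-\psi^{k,\tilde c}$ for $k\le K$ and $c\in\mathcal C_m$, with length $\log(4K|\mathcal C_m|)$.

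The algorithm uses two blocks $A$ and $B$. Each subject in them receives a match $x_i'=(t_i',z_i)$, and we put $D_i=D(t_i,t_i')$. Each match in $B$ also receives a probability vector $\nu_i$ over the labels. We write $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_B$ for block averages, $F^\dagger(x,x')=F(x',x)$, and
$$
\|f\|^4=\frac1N\sum_{i\in A\cup B}\{f(x_i)^4+f(x_i')^4\},\qquad \|\zeta\|^4=\sum_l(w_l+\hat w_l)\|\zeta_l\|_\infty^4,
$$
where $\hat w$ is the vector of label frequencies in $A$.

**Algorithm 1 (Synthetic matching).** *Input:* blocks $A$ and $B$, the pilot, an initial value $\tilde c$, and a tolerance $\rho$.

1. For $f_1,f_2\in\mathcal F$, $\zeta\in\mathcal Z$ and $l\le K$, let $F=f_1(x)f_2(x')\zeta_l(D)$ and $\ell(F)=\ell(f_1)+\ell(f_2)+\ell(\zeta)+\log K$. Without using the labels in $A\cup B$, choose $t_i'\in[-2\tau,2\tau]$ to minimize
$$
I_1=\sup_F\frac{|\langle F\rangle_B-\langle F^\dagger\rangle_A|+|\langle F\rangle_B-\langle F^\dagger\rangle_B|}{\|f_1\|\,\|f_2\|\,\|\zeta_l\|_\infty\sqrt{\ell(F)/n}}+\frac1{\langle D^2\rangle_B}.
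$$
2. Without using the labels in $B$, choose the $\nu_i$ to minimize
$$
I_2=\sup_{f\in\mathcal F,\,\zeta\in\mathcal Z}\frac{\big|\langle f(x)\sum_l\nu_l\zeta_l(D)\rangle_B-\langle f(x')\zeta_y(-D)\rangle_A\big|}{\|f\|\,\|\zeta\|\,\big\{\sqrt{(\ell(f)+\ell(\zeta))/n}+\rho\big\}}+\max_l\Big\langle\frac{\nu_l^4}{w_l^4}+\frac{w_l}{\nu_l}\Big\rangle_B.
$$
3. Put $\phi_{ik}(c)=\sum_l\nu_{il}\psi(c_k-c_l,D_i)$ and $\hat U_k(c)=(Nw_k)^{-1}\sum_{i\in B}y_{ik}\phi_{ik}(c)$. Let $(\hat c,\hat\lambda)$ minimize $|\hat U(c)-\lambda\mathbf 1|_1$ over $\mathcal C\times\mathbb R$.

*Output:* $\hat c$.

In steps 1 and 2 it is enough to come within 1 of the infimum. The criteria are Borel, so such choices can be made universally measurable.

We first run Algorithm 1 on blocks 2 and 3 with $\tilde c=0$. We then run it on blocks 4 and 5 with the first output as $\tilde c$. The second output is our estimator $\hat b$.

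**Theorem 1 (Upper bound of the estimation error).** *For every $\alpha\in(0,1)$ there is $C=C(\alpha,M,R,\kappa)$ such that, whenever $\rho\ge r$,*
$$
\sup_{\mathcal P(s)}\mathbb P\big(|\hat b_1-b_1|>C(m^{-1/2}+\rho)\big)\le\alpha.
$$

**Theorem 2 (Lower bound).** *Suppose that $w_1=m/n$, that $3\le s\le p^{1/2-\delta}$ for a fixed $\delta>0$, and that $p$ is sufficiently large. Let $\mathcal P_{\rm G}\subset\mathcal P(s)$ consist of the laws with centered Gaussian $X$. There is $c=c(\delta)>0$ such that, with $r_*=c\min\{1,m^{-1/2}+r\}$,*
$$
\inf_{\tilde b}\sup_{\mathcal P_{\rm G}}\mathbb P(|\tilde b-b_1|\ge r_*)\ge1/3.
$$
*Moreover, every interval with coverage at least $3/4$ on $\mathcal P_{\rm G}$ has length at least $r_*$ with probability at least $1/3$ when $X\sim N(0,I)$ and all coefficients vanish. If $w_k=1/K$, both claims remain true with all intercepts fixed at zero, for some $c=c(\delta,K)$.*

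**Remark 1.** With $\rho=r$, the two bounds match in all of $n,p,s,K$ and $w$, with no logarithmic gap. The term $r$ is a product of two errors. The factor $\varepsilon$ is the error in learning $\beta_1$ from $m$ observations. The factor $\sqrt{d/n}$ is the error in balancing, which uses the whole sample.

**Remark 2.** Any other contrast can be treated by relabeling the classes, which at most doubles $s$ and $R$. Constant-factor errors in $w$ are absorbed by the intercepts. When $m\gg\log K$, the frequencies in a held-out block can therefore serve as $w$.

### 2.2 Statistical inference

Call an interval *honest* if it has the nominal coverage throughout $\mathcal P(s)$. The two theorems locate the threshold for adaptive inference.

**Corollary 1.** *Under the conditions of Theorem 2, let $m\to\infty$ and fix $\alpha\le1/4$. Honest $(1-\alpha)$-confidence intervals of length $O_{\mathbb P}(m^{-1/2})$ exist if and only if (2) holds. Necessity holds even if this length is required only at the null law of Theorem 2. For $w_k=1/K$, the condition is*
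$$
n\gtrsim(s\log p)^2\qquad\text{or}\qquad K\gtrsim s\log p.
$$

Indeed, (2) is equivalent to $r\lesssim m^{-1/2}$. One may then take $\rho$ to be a multiple of $m^{-1/2}$, and the procedure does not use $s$. For fixed $K$ and $d=o(n)$, the last claim of Theorem 2 shows that $n\gtrsim(s\log p)^2$ is necessary in the model of [1], as conjectured there.

When the class of interest is a vanishing fraction of the sample, we also obtain an exact limit. Using the quantities from the second run, let $\dot\phi_{ik}(c)=\sum_l\nu_{il}\,\partial_u\psi(c_k-c_l,D_i)$ and
$$
\hat\sigma^2=\sum_{k\in\{1,K\}}\frac{\sum_{i\in B}y_{ik}\phi_{ik}(\hat b)^2}{\{\sum_{i\in B}y_{ik}\dot\phi_{ik}(\hat b)\}^2}.
$$

**Theorem 3 (Asymptotic normality).** *Suppose that $nw_1\asymp m\to\infty$, $m/n\to0$ and $n\gg d\min\{d,m\}$. Choose $\rho$ with $r\le\rho=o(m^{-1/2})$. Along any sequence of laws in $\mathcal P(s)$, the quantity $\sqrt m\,\hat\sigma$ is bounded away from zero and infinity in probability, and*
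$$
\frac{\hat b_1-b_1}{\hat\sigma}\overset{\rm d}{\to}N(0,1).
$$

Thus $\hat b_1\pm z_{\alpha/2}\hat\sigma$ has asymptotic coverage $1-\alpha$, and $2\Phi(-|\hat b_1|/\hat\sigma)$ is an asymptotically exact $p$-value for $b_1=0$. The condition $m/n\to0$ holds automatically when $K\to\infty$. It also covers binary regression with rare events.

### 2.3 Degenerate designs and computational barriers

Assumption 3 may look like a minor strengthening of the eigenvalue bound in Assumption 1. The next result shows that the gain from the other classes depends on it.

**Theorem 4.** *Under the conditions of Theorem 2, for every estimator $\tilde b$ there is a law satisfying Assumptions 1 and 2 under which $|\tilde b-b_1|\ge c\min\{1,d/m\}$ with probability at least $1/3$.*

Without Assumption 3, the parametric rate therefore requires $m\gtrsim d^2$ as $m\to\infty$.

Algorithm 1 searches over sparse directions, and we next give evidence that some such search is needed. A statistic has *degree at most $G$* if it is a sum of square-integrable functions of at most $G$ observations each. This includes all polynomials of degree at most $G$ in the data.

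**Theorem 5.** *Assume the conditions of Theorem 2, fix an integer $j\ge2$, and let $G\ge1$. There are a law $P_0\in\mathcal P(s)$ with $b_1=0$ and a mixture $\mathbb Q$ of laws $P^{\otimes n}$, $P\in\mathcal P(s)$, with the following properties. The components of $\mathbb Q$ share a value of $b_1$ satisfying*
$$
|b_1|\ge c(\delta,j)\,\varepsilon^j\min\{1,(s/G)^{j/2}n^{-1/2}\}.
$$
*Every statistic $F$ of degree at most $G$ satisfies $|\mathbb E_{\mathbb Q}F-\mathbb E_0F|\lesssim p^{-\delta/2}\sqrt{\mathrm{Var}_0F}$.*

**Remark 3.** Take classes of equal size and $j=2$. If $Kd\le n\ll\sqrt K\,s^2\log p/G$, then degree-$G$ statistics cannot separate $b_1=0$ from a value much larger than $m^{-1/2}$. Our estimator separates them as soon as $n\gtrsim d^2$. For example, with $K=s$ the gap runs from $n\approx s^2$ to $n\approx s^{5/2}$, up to factors of $G$ and $\log p$. Failure at polylogarithmic degree is standard evidence against polynomial-time algorithms, but it is not a proof that none exists.

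## 3 Discussion

The sample size needed to estimate a coefficient vector and the sample size needed to remove its confounding effect are counted on different parts of the data. The first is counted within a class. Under Assumption 3, the second is counted over all classes, and estimating the coefficient vector consistently is not a prerequisite for inference.

Our results describe statistical limits, and we do not propose Algorithm 1 for practical use. We also do not claim that its variance has the optimal constant. The hard instances in Theorem 5 use nonlinear dependence between $T$ and $Z$. Whether a polynomial-time method reaches (2) for Gaussian designs remains open.

## Appendix A: Proofs

A bound holds *with high probability* if, for each $\alpha>0$, it holds with probability at least $1-\alpha$ once $m\ge m_0$. Both $m_0$ and the implied constants may depend on $(\alpha,M,R,\kappa)$. Theorem 1 is trivial for $m<m_0$, because $\mathcal C$ is bounded.

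By Assumption 1, $e^{|\vartheta\cdot X|}$ has bounded moments of every order when $\|\vartheta\|_2\lesssim1$. So do $g_k(X)$ and $1/g_k(X)$, because Jensen's inequality gives $g_k^{\pm1}\le\sum_lw_le^{\pm(\theta_k-\theta_l)\cdot x}$.

Let $\theta_k^\circ\in\mathcal G$ and $b^\circ\in\mathcal C_m$ be obtained by rounding $\theta_k$ and $b$ toward zero. Then $\|\theta_k^\circ-\theta_k\|_2\le n^{-2}$ and $\ell(\theta_k^\circ)+\log K\lesssim d$.

For a run of Algorithm 1, let $\mathcal H$ be the $\sigma$-field generated by all data used so far except the labels in $B$. Define
$$
\bar U_k(c)=\mathbb E[\hat U_k(c)\mid\mathcal H]=\Big\langle g_k(x)\sum_l\nu_l\psi(c_k-c_l,D)\Big\rangle_B,\qquad \xi=\hat U-\bar U.
$$

### A.1 Lemmas and their proofs

**Lemma 1.** *With high probability, $\max_k\|\hat\theta_k-\theta_k\|_2\lesssim\varepsilon$.*

**Lemma 2.** *Fix a pilot that satisfies the bound of Lemma 1. There are functions $V_k(z)$, with $\mathbb EV_k(Z)^q\lesssim1$ for each fixed $q$, such that $\hat g_k+g_k+1/g_k\le V_k$ when $|t|\le2\tau$. On $|t|\le\tau$,*
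$$
g_k=\hat g_k+\sum_{L=1,2,4,\dots}\mathsf E f_{k,L}+f_k^{\rm res}.
$$
*Here $\mathsf E$ averages over auxiliary randomness, $f_{k,L}$ is a random member of $\mathcal F$, and pointwise*
$$
\ell(f_{k,L})\lesssim Ld,\qquad(\mathsf Ef_{k,L}^4)^{1/4}\le\varepsilon V_k/L,\qquad|f_k^{\rm res}|\le V_k/n^2.
$$

**Lemma 3.** *For each member $h$ of a coded family, let $W_1(h),\dots,W_N(h)$ be independent, centered and square-integrable. Put $S(h)=\sum_iW_i(h)$ and $V(h)=\sum_i\{W_i(h)^2+\mathbb EW_i(h)^2\}$. For $u\ge1$,*
$$
\mathbb P\{S(h)^2>4u\,\ell(h)V(h)\text{ for some }h\}\le\sqrt2\,e^{1-u}.
$$
*If the variables are symmetric, the same holds with $V(h)=\sum_iW_i(h)^2$.*

**Lemma 4.** *Fix a pilot as in Lemma 2 and an initial value $\tilde c$, both independent of $A$ and $B$, and let $\rho\ge r$. On an $\mathcal H$-measurable event of high probability, we have $I_1+I_2+\max_k\langle V_k^4\rangle_B\lesssim1$ and*
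$$
|\bar U(b)|_1\lesssim\Delta:=\rho+\sqrt{\frac{\log K}n}+\Big(|\tilde c-b|_1+\frac1m\Big)^{1/4}\sqrt{\frac{\log(em)}m}.
$$

**Lemma 5.** *Suppose that $h_{kl}\asymp w_l$ for all $k,l$. Put $h_k=\sum_lh_{kl}$ and $(He)_k=\sum_lh_{kl}(e_k-e_l)$. For each $v\in\mathbb R^K$, the system $He+\lambda\mathbf 1=v$, $e_K=0$, has a unique solution $(e,\lambda)$. It satisfies*
$$
e_k=\frac{v_k}{h_k}-\frac{v_K}{h_K}+\sum_l\mu_{kl}v_l,
$$
*where $\mu$ depends only on $(h_{kl})$ and $|\mu_{kl}|\lesssim w_l$. In particular, $|e|_q\lesssim|v|_q$ for $q=1,2$.*

**Lemma 6.** *On the event of Lemma 4, the following hold for all $c,c'\in\mathcal C$.*

*(i) $\bar U(c')-\bar U(c)=-H(c'-c)$ for some $H$ as in Lemma 5. The operator $H_0$ with entries $h_{kl}=-\langle g_k\nu_l\,\partial_u\psi(b_k-b_l,D)\rangle_B$ is also of that form, and*
$$
|\bar U(c)-\bar U(b)+H_0(c-b)|_1\lesssim|c-b|_2^2.
$$

*(ii) There is a variable $\Xi$, not depending on $c$ or $c'$, with $\mathbb E[\Xi^2\mid\mathcal H]\lesssim1/m$, such that $|\xi(c)|_2\le\Xi$ and $|\xi(c)-\xi(c')|_1\lesssim\Xi\,|c-c'|_2$.*

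**Proof of Lemma 1.** Consider a Bernoulli$(q)$ law and the law obtained by shifting its log-odds by $u$. Their Hellinger affinity $\mathcal A$ satisfies
$$
2(1-\mathcal A)\ge1-\mathcal A^2=\frac{q(1-q)(e^{u/2}-1)^2}{1-q+qe^u}\ge\frac{q(1-q)u^2e^{-|u|}}4.
$$
Take $q=p_k/(p_k+p_K)$ and $u=(\vartheta-\theta_k)\cdot X$, and note that
$$
(p_k+p_K)\,q(1-q)\ge\frac mn\,(g_k^{-1}+g_K^{-1})^{-1}.
$$
With $W=e^{|u|}(g_k^{-1}+g_K^{-1})$, it follows that
$$
\mathbb E\sqrt{\Lambda_k(\vartheta)/\Lambda_k(\theta_k)}\le\exp\Big\{-\frac{Nm}{8n}\mathbb E\frac{u^2}W\Big\}\le e^{-cm\|\vartheta-\theta_k\|_2^2}.
$$
The last step uses $\mathbb E(u^2/W)\ge(\mathbb Eu^2)^2/\mathbb E(u^2W)$ and Assumption 1.

Consequently, the sum
$$
\sum_{k,\vartheta}e^{cm\|\vartheta-\theta_k\|_2^2-\ell(\vartheta)}\sqrt{\Lambda_k(\vartheta)/\Lambda_k(\theta_k)}
$$
has mean at most $K$. By Markov's inequality and the optimality of $\hat\theta_k$, with probability $1-\alpha$ and for all $k$,
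$$
cm\|\hat\theta_k-\theta_k\|_2^2\le\log(K/\alpha)+\ell(\theta_k^\circ)+\tfrac12\big|\log\{\Lambda_k(\theta_k^\circ)/\Lambda_k(\theta_k)\}\big|.
$$
The last term is at most $\sum_i|(\theta_k^\circ-\theta_k)\cdot x_i|$, and the sum of these over $k$ has mean $O(K/n)=O(1)$. Hence the error is $O(\sqrt{d/m})$. It is also at most $2R$. ∎

**Proof of Lemma 2.** Draw $l_1,l_2,\dots$ independently from $w$, and set
$$
f_{k,L}=\Gamma_L[\theta_k^\circ,\theta_{l_1}^\circ,\dots,\theta_{l_L}^\circ]-\Gamma_L[\hat\theta_k,\hat\theta_{l_1},\dots,\hat\theta_{l_L}].
$$
Its length is $O(Ld)$. For either set of parameters, the expectations telescope: $\sum_{L'\le L}\mathsf E\Gamma_{L'}=\mathsf EQ_{1:L}$. At fixed $x$, the law of large numbers and bounded convergence give $\sum_L\mathsf Ef_{k,L}=g_k^\circ-\hat g_k$, where $g_k^\circ$ is (1) evaluated at $\theta^\circ$. We take $f_k^{\rm res}=g_k-g_k^\circ$.

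For $\lambda\in[0,1]$, let $\theta^\lambda=\hat\theta+\lambda(\theta^\circ-\hat\theta)$. Define $W_l(z)=C\exp\sum_\vartheta|\vartheta\cdot(0,z)|$, where $\vartheta$ ranges over the five vectors
$$
\theta_l,\qquad\theta_l^\circ,\qquad\hat\theta_l,\qquad(\theta_l^\circ-\hat\theta_l)/\varepsilon,\qquad n^2(\theta_l-\theta_l^\circ).
$$
These have bounded norm, so $W_l(Z)$ has bounded moments of every order. For $|t|\le2\tau$ and large $C$, we have $e^{\pm\theta_l^\lambda\cdot x}\le W_l$ and $|\partial_\lambda e^{\theta_l^\lambda\cdot x}|\le\varepsilon W_l$.

Let $L\ge2$, and let $S_1,S_2$ be the averages of $e^{\theta_{l_i}^\lambda\cdot x}$ over the two halves of $1:L$. At $\theta^\lambda$,
$$
\Gamma_L=-\frac{e^{\theta_k^\lambda\cdot x}(S_1-S_2)^2}{2S_1S_2(S_1+S_2)}.
$$
Put $\bar W=L^{-1}\sum_iW_{l_i}\ge1$. Jensen's inequality gives $1/S_1,1/S_2\le2\bar W$, and also $|\partial_\lambda S_1|,|\partial_\lambda S_2|\le2\varepsilon\bar W$. Therefore
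$$
|\partial_\lambda\Gamma_L|\lesssim\varepsilon W_k\bar W^4\,|S_1-S_2|\,\big\{|S_1-S_2|+\varepsilon^{-1}|\partial_\lambda(S_1-S_2)|\big\}.
$$
Both $S_1-S_2$ and $\varepsilon^{-1}\partial_\lambda(S_1-S_2)$ are averages of $L/2$ i.i.d. centered variables. By the Marcinkiewicz–Zygmund inequality, their $L^q(\mathsf E)$ norms are at most a constant times $L^{-1/2}(\sum_lw_lW_l^q)^{1/q}$ for each fixed $q\ge2$.

Hölder's inequality and integration over $\lambda$ now give the bound on $f_{k,L}$, with $V_k=C(W_k^q+\sum_lw_lW_l^q)$ for a large absolute constant $q$. The bounds on $f_{k,1}$ and $f_k^{\rm res}$ follow from the mean value theorem. The bounds on $\hat g_k$, $g_k$ and $1/g_k$ follow from Jensen's inequality. ∎

**Proof of Lemma 3.** Suppose first that the variables are symmetric, and take $V=\sum_iW_i^2$. Given their absolute values, $S/\sqrt V$ is sub-Gaussian with variance proxy 1. Hence $\mathbb Ee^{S^2/(4V)}\le\sqrt2$.

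In general, apply this to $W_i-W_i'$, where $W'$ is an independent copy of $W$. The map $(a,v)\mapsto e^{a^2/(4v)}$ is jointly convex. Jensen's inequality over $W'$ therefore gives the same bound with $V=\sum_i(W_i^2+\mathbb EW_i^2)$.

In both cases, Markov's inequality and $e^{-u\ell}\le e^{1-u}e^{-\ell}$ finish the proof. ∎

**Proof of Lemma 4.**

*Step 1: From $\mathcal F$ to $g_k$.* By a fourth-moment bound, $\langle V_k^4\rangle_A$ exceeds its mean by more than 1 with probability $O(N^{-2})$, and likewise for $B$. Since $K\le n$, all these averages are bounded with high probability. Whatever matches are chosen, Lemma 2 and Jensen's inequality then give
$$
\|\hat g_k\|\lesssim1,\qquad\mathsf E\|f_{k,L}\|\lesssim\varepsilon/L,\qquad\|f_k^{\rm res}\|\lesssim n^{-2}.
$$
Here all functions are restricted to $|t|\le\tau$. This restriction has no effect below, because $\zeta_l(0)=0$.

Let $\Psi$ be a linear functional with $|\Psi(f)|\lesssim\|f\|$ for all $f$. Since $\sum_L(\varepsilon/L)\sqrt{Ld/n}\lesssim r$, where $L$ runs over the powers of two, we obtain for every $\eta\ge0$
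$$
|\Psi(f)|\lesssim\|f\|\big\{\sqrt{\ell(f)/n}+\eta\big\}\ \text{ on }\mathcal F\quad\Longrightarrow\quad\max_k|\Psi(g_k)|\lesssim\sqrt{(\log K)/n}+r+\eta. \tag{4}
$$
In each use of (4), the requirement $|\Psi(f)|\lesssim\|f\|$ follows from Hölder's inequality.

*Step 2: The criterion $I_1$.* As a comparison point, draw each $t_i'$ independently from the law of $T$ given $Z=z_i$. Clipping it to $[-2\tau,2\tau]$ changes neither $D$ nor any member of $\mathcal F$. Pair each $i\in B$ with a distinct $i'\in A$. Each of the two families
$$
\{F(x_i,x_i')-F(x_{i'}',x_{i'})\}_{i\in B},\qquad\{F(x_i,x_i')-F(x_i',x_i)\}_{i\in B}
$$
consists of independent symmetric variables. Their sums of squares are at most $2N\|f_1\|^2\|f_2\|^2\|\zeta_l\|_\infty^2$.

Lemma 3 bounds the supremum in $I_1$, and Chebyshev's inequality gives $\langle D^2\rangle_B\ge\kappa/2$. Thus $I_1\lesssim1$ with high probability at the comparison point, and hence at the selected matches. From now on, $x_i'$ denotes the selected match.

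Apply (4) in the argument $f_2$, and then average over $l$ with weights $w_l$. All lengths in $\mathcal F$ and $\mathcal Z$ are at least $\log K$. For $E\in\{A,B\}$, $f\in\mathcal F$ and $\zeta\in\mathcal Z$, we therefore get
$$
\Big|\Big\langle f(x)\sum_lp_l(x')\zeta_l(D)\Big\rangle_B-\Big\langle f(x')\sum_lp_l(x)\zeta_l(-D)\Big\rangle_E\Big|\lesssim\|f\|\,\|\zeta\|\Big\{\sqrt{\frac{\ell(f)+\ell(\zeta)}n}+r\Big\}. \tag{5}
$$

*Step 3: The criterion $I_2$.* The comparison point is $\nu_{il}^*=p_l(x_i')$. At this point, the second term of $I_2$ is bounded by Lemma 2 and Step 1.

The matches do not use the labels. Given the predictors, the variables
$$
W_i=f(x_i')\Big\{\zeta_{y_i}(-D_i)-\sum_lp_l(x_i)\zeta_l(-D_i)\Big\},\qquad i\in A,
$$
are therefore independent and centered. With $\mathbb E$ denoting this conditional expectation, the Cauchy–Schwarz inequality gives
$$
\sum_{i\in A}(W_i^2+\mathbb EW_i^2)\le3\sum_{i\in A}f(x_i')^2\Big\{\|\zeta_{y_i}\|_\infty^2+\sum_lw_lV_l(z_i)\|\zeta_l\|_\infty^2\Big\}\lesssim N\|f\|^2\|\zeta\|^2.
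$$
Apply Lemma 3 over $(f,\zeta)$ and combine it with (5) for $E=A$. Since $\rho\ge r$, this shows that $I_2\lesssim1$ at $\nu^*$ with high probability. The same then holds at the selected $\nu$.

*Step 4: The bias.* Both $\nu$ and $\nu^*$ are balanced against the same average over $A$. Hence
$$
\Big|\Big\langle f(x)\sum_l(\nu_l-\nu_l^*)\zeta_l(D)\Big\rangle_B\Big|\lesssim\|f\|\,\|\zeta\|\Big\{\sqrt{\frac{\ell(f)+\ell(\zeta)}n}+\rho\Big\}.
$$
Apply (4) in the argument $f$ to this bound, and also to (5) with $E=B$. With $F_\zeta=g_k(x)\sum_lp_l(x')\zeta_l(D)$, the two results combine to give
$$
\Big|\Big\langle g_k(x)\sum_l\nu_l\zeta_l(D)\Big\rangle_B-\tfrac12\langle F_\zeta+F_\zeta^\dagger\rangle_B\Big|\lesssim\|\zeta\|\big\{\sqrt{\ell(\zeta)/n}+\rho\big\}. \tag{6}
$$
The expression inside the absolute value is linear in $\zeta$. At $\zeta=\psi^{k,b}$ it equals $\bar U_k(b)$, because $F_\zeta+F_\zeta^\dagger=0$ by (3). Replacing $b$ by $b^\circ$ changes it by $O(1/m)$.

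Now apply (6) to $\psi^{k,\tilde c}$ and to $\psi^{k,b^\circ}-\psi^{k,\tilde c}$. The second has length $O(K\log(em))$, and $K/n\le1/m$. Therefore
$$
|\bar U_k(b)|\lesssim\rho+\sqrt{\frac{\log K}n}+\frac1m+\|\psi^{k,b^\circ}-\psi^{k,\tilde c}\|\sqrt{\frac{\log(em)}m}.
$$
The vector $v=b^\circ-\tilde c$ has bounded entries. Since $\mathbb E\hat w_l\lesssim w_l$, Markov's inequality gives $\sum_l\hat w_l|v_l|\lesssim|v|_1$ with high probability. It follows that $\|\psi^{k,b^\circ}-\psi^{k,\tilde c}\|\lesssim|v_k|+|v|_1^{1/4}$ for all $k$. Summing with weights $\omega_k$ completes the proof. ∎

**Proof of Lemma 5.** The stochastic matrix $P_{kl}=h_{kl}/h_k$ satisfies $\gamma w_l\le P_{kl}\le w_l/\gamma$ for a constant $\gamma>0$. Its stationary law $\pi$ therefore satisfies $\pi_l\le w_l/\gamma$.

The system reads $(I-P)e=u$, where $u_k=(v_k-\lambda)/h_k$. It is solvable exactly when $\pi^\top u=0$. This determines $\lambda$ as a linear combination of the $v_l$ with coefficients $O(w_l)$. The unique solution with $e_K=0$ is
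$$
e_k=u_k-u_K+\sum_{j\ge1}\sum_l\{(P^j)_{kl}-(P^j)_{Kl}\}u_l.
$$
Multiplication by $P$ contracts the oscillation of a vector by the factor $1-\gamma$. Hence $|(P^j)_{kl}-(P^j)_{Kl}|\le(1-\gamma)^{j-1}w_l/\gamma$. Substituting for $u$ and $\lambda$ proves the claim. ∎

**Proof of Lemma 6.** (i) For $|u|\le2R+2$, we have $-\partial_u\psi\asymp D^2$ and $|\partial_u^2\psi|\lesssim D^2$. By Taylor's theorem, it is enough to show that $\langle D^2g_k\nu_l/w_l\rangle_B\asymp1$ for all $k,l$. The upper bound follows from the Cauchy–Schwarz inequality and Lemma 4. The lower bound follows from
$$
1\lesssim\langle D^2\rangle_B^3\le\langle D^2g_k\nu_l/w_l\rangle_B\,\langle D^2/g_k\rangle_B\,\langle D^2w_l/\nu_l\rangle_B.
$$

(ii) Write $\xi_k(c)=\sum_lw_l\,\xi_{kl}(c_k-c_l)$, where
$$
\xi_{kl}(u)=\frac1{Nw_k}\sum_{i\in B}\{y_{ik}-p_k(x_i)\}\frac{\nu_{il}}{w_l}\psi(u,D_i).
$$
At each $u$, this process and its first two derivatives are conditionally centered. Their conditional variances are at most a constant times $\langle V_k\nu_l^2/w_l^2\rangle_B/(Nw_k)\lesssim1/m$.

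On $|u|\le2R+2$, the one-dimensional Sobolev inequality gives
$$
\sup_u(\xi_{kl}^2+\xi_{kl}'^2)\lesssim\int(\xi_{kl}^2+\xi_{kl}'^2+\xi_{kl}''^2)\,du.
$$
Take $\Xi^2=\sum_{k,l}\omega_kw_l\sup_u(\xi_{kl}^2+\xi_{kl}'^2)$. Both bounds then follow from the Cauchy–Schwarz inequality. ∎

### A.2 Proofs of theorems

**Proof of Theorem 1.** Consider either run, on the events of Lemmas 1 and 4. By optimality,
$$
|\hat U(\hat c)-\hat\lambda\mathbf 1|_1\le|\hat U(b)|_1\lesssim\Delta+\Xi.
$$
By Lemma 6(i),
$$
H(\hat c-b)+\hat\lambda\mathbf 1=\bar U(b)+\xi(\hat c)-\{\hat U(\hat c)-\hat\lambda\mathbf 1\}.
$$
Lemma 5 then gives
$$
|\hat c-b|_1\lesssim\Delta+\Xi, \tag{7}
$$
and $\Xi\lesssim m^{-1/2}$ with high probability.

Put $q_m=\sqrt{\log(em)/m}\le1$. By (7), the first run has error $O(\rho+q_m)$. Young's inequality gives $\rho^{1/4}q_m\le\rho+q_m^{4/3}$. In the second run we therefore have
$$
\Delta\lesssim\rho+\sqrt{(\log K)/n}+q_m^{5/4}. \tag{8}
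$$
The last two terms are $O(m^{-1/2})$. Since $|\hat b_1-b_1|\le|\hat b-b|_1$, the theorem follows from (7). ∎

**Proof of Theorem 2.** We use a construction that also serves for Theorems 4 and 5. Let $p'=\lfloor(p-1)/2\rfloor$ and $s'=\lfloor(s-1)/2\rfloor\ge s/4$. For a uniformly random $s'$-subset $S$ of $\{1,\dots,p'\}$, put $U=s'^{-1/2}\sum_{i\in S}Z_i$.

Let $S'$ be an independent copy of $S$, and put $J=|S\cap S'|$ and $\varrho=J/s'$. The hypergeometric law is dominated by the binomial law in convex order. Hence
$$
\mathbb Ee^{aJ}\le\exp(s^2e^a/p')=1+O(p^{-\delta})\qquad\text{for }0\le a\le1+\delta\log p. \tag{9}
$$
Set $\eta=c_0\varepsilon$, where $c_0>0$ is a sufficiently small constant.

*The alternatives.* Under $P_0$, let $X\sim N(0,I)$ and $Y\sim w$ be independent. Put $\gamma=c_0\min\{1,\sqrt{d/n}\}$. Under $P_S$, let $Z\sim N(0,I)$ and $T\mid Z\sim N(\gamma U,1-\gamma^2)$. Then
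$$
V=\frac{U-\gamma T}{\sqrt{1-\gamma^2}}
$$
is standard normal and independent of $T$.

Take $\theta_1\cdot X=a_1+\eta V$ and $\theta_k=0$ for $k>1$. By Jensen's inequality, $P_S(Y=1)$ is at most $w_1$ when $a_1=-\eta^2/2$, and at least $w_1$ when $a_1=\eta^2/2$. Choose $a_1$ between these values so that it equals $w_1$. Then $P_S\in\mathcal P_{\rm G}$, and $(T,Y)$ has the same law under $P_S$ as under $P_0$. The value of $b_1$ does not depend on $S$, and
$$
|b_1|\ge\eta\gamma=c_0^2\min\{1,r\}.
$$

*The divergence.* Let $\mathcal L_S=dP_S/dP_0$, and let $\mathcal L_X$ be the likelihood ratio of the predictors. We have $\mathbb E_0\mathcal L_X^2=(1-\gamma^2)^{-1}$, $\mathbb E_0\mathcal L_X^4\lesssim1$, and $|p_1-w_1|\le w_1|\theta_1\cdot X|e^{|\theta_1\cdot X|}$. Since $w_1\le1/2$,
$$
\chi^2:=\mathbb E_0\mathcal L_S^2-1=\frac{\gamma^2}{1-\gamma^2}+\mathbb E_0\frac{\mathcal L_X^2(p_1-w_1)^2}{w_1(1-w_1)}\lesssim\gamma^2+w_1\eta^2\lesssim c_0^2\frac dn.
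$$
The ratio $\mathcal L_S$ is a fixed function of $(U,T,Y)$ with $\mathbb E_0[\mathcal L_S\mid T,Y]=1$. Expand it in Hermite polynomials of $U$, and write $\mathcal L^{(i)}$ for the component of degree $i$. Then
$$
\mathbb E_0\mathcal L_S\mathcal L_{S'}-1=\sum_{i\ge1}\varrho^i\,\mathbb E_0(\mathcal L^{(i)})^2\le\varrho\chi^2. \tag{10}
$$
The mixture of the laws $P_S^{\otimes n}$ thus has chi-square divergence at most $\mathbb Ee^{n\chi^2J/s'}-1$ from $P_0^{\otimes n}$. For small $c_0$ this is $O(p^{-\delta})$ by (9), so the total variation distance is at most $1/10$.

For the term $m^{-1/2}$, use the single alternative with $X\sim N(0,I)$, $\theta_1\cdot X=c_0m^{-1/2}T$, and all other $\theta_k$ zero. Its divergence per observation is $O(c_0^2/n)$, so the total variation distance is again at most $1/10$.

In each case, every estimator errs by at least $|b_1|/2$ with probability at least $9/20$ under one of the laws. Under $P_0$, an interval with coverage $3/4$ contains both $0$ and $b_1$ with probability at least $1-\frac14-\frac14-\frac1{10}>\frac13$. Taking the larger separation proves the first two claims. The first construction has $\|\beta_1\|_2\ge\eta$, so it also shows that $\beta_1$ has no uniformly consistent estimator when $m\lesssim d$.

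*Zero intercepts.* Let $w_k=1/K$. Keep the same design, put $U_2=s'^{-1/2}\sum_{i\in S}Z_{p'+i}$, and take
$$
\theta_k\cdot X=\eta\big[\{\cos(2\pi k/K)-1\}V+\sin(2\pi k/K)\,U_2\big].
$$
Each contrast has at most $2s'+1\le s$ nonzero entries. The pair $(V,U_2)$ is rotation invariant and independent of $T$. Hence $Y$ is uniform and independent of $T$.

Now $\chi^2\lesssim\gamma^2+\eta^2\lesssim Kc_0^2d/n$, and (10) holds for the Hermite expansion in $(U,U_2)$. Also $|b_1|\ge\eta\gamma\{1-\cos(2\pi/K)\}$. The same argument applies with $c_0$ depending on $K$. ∎

**Proof of Theorem 3.** Consider the second run. We argue conditionally on $\mathcal H$, on the event where Lemma 4 and (8) hold, and let $\alpha\downarrow0$ at the end. Since $K\le n/m\to\infty$, (8) gives $\Delta=o(m^{-1/2})$.

*Step 1: Linearization.* Let $(e,\lambda)$ solve $H_0e+\lambda\mathbf 1=\xi(b)$ with $e_K=0$. Lemma 5 gives $|e|_2\lesssim\Xi$. Clip the entries of $e$ to $[-1,1]$ and add $b$, to obtain a point $c^*\in\mathcal C$. Then $|c^*-b-e|_1\le|e|_2^2$.

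Lemma 6 yields $|\hat U(c^*)-\lambda\mathbf 1|_1\lesssim\Delta+\Xi^2$. By optimality, the same bound holds at $(\hat b,\hat\lambda)$. Moreover, for some $H$ as in Lemma 5,
$$
H(\hat b-c^*)+(\hat\lambda-\lambda)\mathbf 1=\{\hat U(c^*)-\lambda\mathbf 1\}-\{\hat U(\hat b)-\hat\lambda\mathbf 1\}+\xi(\hat b)-\xi(c^*).
$$
By (7) and the boundedness of $\mathcal C$, we have $|\hat b-c^*|_2\lesssim(\Delta+\Xi)^{1/2}$. Lemmas 5 and 6 therefore give
$$
|\hat b-c^*|_1\lesssim\Delta+\Xi^2+\Xi(\Delta+\Xi)^{1/2}=o_{\mathbb P}(m^{-1/2}).
$$
In the formula of Lemma 5 for $e_1$, the term $\sum_l\mu_{1l}\xi_l(b)$ is an average of $N$ independent, bounded, centered variables, because $|\mu_{1l}|\lesssim w_l$. It is thus $O_{\mathbb P}(n^{-1/2})$. With $h_k$ taken from $H_0$, we conclude that
$$
\hat b_1-b_1=\frac{\xi_1(b)}{h_1}-\frac{\xi_K(b)}{h_K}+o_{\mathbb P}(m^{-1/2}).
$$

*Step 2: The limit law.* The leading term equals $\sum_{i\in B}(W_i-\mathbb EW_i)$, where
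$$
W_i=\frac{y_{i1}\phi_{i1}(b)}{Nw_1h_1}-\frac{y_{iK}\phi_{iK}(b)}{Nw_Kh_K},\qquad|W_i|\lesssim\frac1m.
$$
We have $\sum_i(\mathbb EW_i)^2\lesssim1/n$ and
$$
\sigma^2:=\sum_i\mathbb EW_i^2=\sum_{k\in\{1,K\}}\frac{\langle g_k\phi_k(b)^2\rangle_B}{Nw_kh_k^2}.
$$
All terms of $\phi_{ik}$ have the sign of $D_i$, so $|\phi_{ik}|\asymp|D_i|$. The proof of Lemma 6 shows that $\langle g_kD^2\rangle_B\asymp1$. Hence $\sigma^2\asymp1/m$, and Lindeberg's theorem gives $(\hat b_1-b_1)/\sigma\to N(0,1)$.

*Step 3: The variance estimator.* For $k\in\{1,K\}$, the averages
$$
\frac1{Nw_k}\sum_{i\in B}y_{ik}\phi_{ik}(b)^2,\qquad\frac1{Nw_k}\sum_{i\in B}y_{ik}\dot\phi_{ik}(b)
$$
have means $\langle g_k\phi_k(b)^2\rangle_B$ and $-h_k$, and variances $O(1/m)$. Replacing $b$ by $\hat b$ changes $\phi_{ik}^2$ and $\dot\phi_{ik}$ by at most
$$
C\,|\hat b-b|_2\,|D_i|\Big(\sum_l\nu_{il}^2/w_l\Big)^{1/2}.
$$
By Lemma 4 and Markov's inequality, the two averages then change by $O_{\mathbb P}(|\hat b-b|_2)=o_{\mathbb P}(1)$. Thus $\hat\sigma/\sigma\to1$ in probability. ∎

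**Proof of Theorem 4.** Under $P_0$, let $T$ be uniform on $\{0,1\}$, let $Z\mid T\sim N(0,(1+T)I)$, and let $Y\sim w$ be independent of $X$. With $U$ and $\eta$ as in the proof of Theorem 2, define $P_S$ by
$$
\mathcal L_S=\mathbf 1\{Y\ne1\}+\mathbf 1\{Y=1\}\,e^{\eta U-\eta^2(1+T)/2}.
$$
This is model (1) with $b_1=-\eta^2/2$.

Given $(T,Y)$, the vector $Z$ is Gaussian with covariance at most $2I$ and mean of norm at most $2\eta$. The law of $X$ under $P_S$ is at least one half of its law under $P_0$, so its covariance is at least $I/8$. Hence Assumptions 1 and 2 hold. Finally,
$$
\mathbb E_0\mathcal L_S\mathcal L_{S'}-1=w_1\big\{\mathbb E_0e^{\eta^2(1+T)\varrho}-1\big\}\lesssim c_0^2\varrho\,\frac dn.
$$
The conclusion follows from (9), as in the proof of Theorem 2. ∎

**Proof of Theorem 5.** Under $P_0$, let $T$ be uniform on $\{-1,1\}$, $Z\sim N(0,I)$ and $Y\sim w$, all independent. Choose a function $h$ with $|h|\le1$ whose first nonzero Hermite coefficient has degree $j$. A suitable polynomial of degree $j$, restricted to $[-1,1]$, has this property. With $U$ and $\eta$ as before, put
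$$
\bar h=\mathbb E_0\big[h(U)e^{\eta U-\eta^2/2}\big].
$$
The Hermite generating function shows that $|\bar h|\asymp\eta^j$ for small $c_0$.

Let $\gamma=c_0\min\{1,(s/G)^{j/2}n^{-1/2}\}$, and define $P_S$ by
$$
\mathcal L_S=\{1+\gamma Th(U)\}\Big[\mathbf 1\{Y\ne1\}+\mathbf 1\{Y=1\}\frac{e^{\eta U-\eta^2/2}}{1+\gamma T\bar h}\Big].
$$
Then $\mathbb E_0[\mathcal L_S\mid T,Y]=1$. Since $T=\pm1$, the function $\log(1+\gamma T\bar h)$ is affine in $T$. Thus $P_S$ has the form (1), with
$$
b_1=-\operatorname{artanh}(\gamma\bar h),\qquad|b_1|\gtrsim\gamma\eta^j.
$$
The density of $X$ relative to $P_0$ is at least $1/4$, which gives the eigenvalue bound and Assumption 3. This density is also at most $(1+\gamma)/(1-\gamma)$ times that of a mixture of Gaussian shifts of norm at most $\eta$, which gives the tail bound. Hence $P_S\in\mathcal P(s)$. Let $\mathbb Q$ be the mixture of the laws $P_S^{\otimes n}$.

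Write $\mathcal L_S-1=\gamma Th(U)+\mathcal R$. The remainder satisfies $\mathbb E_0[\mathcal R\mid T,Y]=0$ and $\mathbb E_0\mathcal R^2\lesssim w_1\eta^2$. The expansion in (10) gives
$$
0\le n(\mathbb E_0\mathcal L_S\mathcal L_{S'}-1)\le2n\gamma^2\varrho^j+Cm\eta^2\varrho\le\Big(\frac J{jG}\Big)^j+\delta J\log p,
$$
provided that $c_0=c_0(\delta,j)$ is small.

Expand the likelihood ratio of the sample as $\prod_i\{1+(\mathcal L_S(x_i,y_i)-1)\}$. Products of more than $G$ centered factors are orthogonal to every statistic of degree at most $G$. After averaging over $S$, the remaining terms have squared $L^2(P_0^{\otimes n})$ norm
$$
\mathbb E\sum_{i=0}^G\binom ni(\mathbb E_0\mathcal L_S\mathcal L_{S'}-1)^i\le\mathbb E\Big[e^{\delta J\log p}\sum_{i=0}^G\Big(\frac J{jG}\Big)^{ji}\Big]\le\mathbb Ee^{(1+\delta\log p)J}.
$$
The last inequality uses $(ji)!\le(jG)^{ji}$ for $i\le G$. By (9), the right side is $1+O(p^{-\delta})$. Removing the constant term and applying the Cauchy–Schwarz inequality proves the theorem. ∎
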